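\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cT}{\mathcal{T}}

\title{PAC-Bayes Meta-learning Beyond the Average Task:\\ Optimal Bounds on the Law of the Task Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayes bounds for meta-learning control the risk averaged over unseen tasks. We strengthen the bound of Nguyen, Do and Carneiro so that it controls the whole law of that risk. A single event covers every meta-posterior and every Lipschitz function of the risk on a new task, and no task-level KL divergence appears. With $T$ tasks, $m$ validation points per task and meta-level divergence at most $K$, our bound exceeds the truth by at most a constant times
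\[
\sqrt{\frac KT}+\frac1m+\frac1{\sqrt{m\ln\big(e+T/(Km)\big)}}.
\]
We prove that no valid bound does better, and we determine the exact leading constant when $m$ and $T/(Km)$ both grow. The logarithm contains $T/(Km)$, so the usual PAC-Bayes rule of replacing $T$ by $T/K$ fails for this problem.
\end{abstract}

\section{Introduction}

A person who has mastered many related skills can usually pick up another from a handful of demonstrations. Meta-learning tries to give machines this ability. It uses tasks drawn from a common environment \cite{baxter} to learn a meta-parameter, such as an initialisation \cite{finn}, from which a new task can be solved with little data.

Nguyen, Do and Carneiro \cite{nguyen} gave a PAC-Bayes guarantee for meta-learning with a train-validation split. Their theorem and the tighter bounds that followed concern one number, the mean risk over the environment. A user, however, brings a single task. A mean risk of $0.1$ is compatible with a risk of $0.1$ on every task, and also with complete failure on one task in ten. The mean also gives little protection if hard tasks become more frequent after deployment.

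Two obstacles stand in the way of a guarantee on the law of the task risk. First, this risk is never observed. Its estimate from $m$ validation points has noise of order $m^{-1/2}$, and for a nonlinear criterion the resulting bias persists however many tasks are collected. Second, the risk is an average over a meta-posterior chosen after seeing the data. A nonlinear function of it is not an expectation under that posterior, so the usual change of measure does not apply directly.

This paper makes two contributions: (i) a PAC-Bayes bound that holds for all meta-posteriors and all Lipschitz criteria at once, implies the bound of \cite{nguyen}, and passes below the $m^{-1/2}$ barrier (Theorem~\ref{thm:main}); and (ii) a matching lower bound for every valid procedure, including the leading constant (Theorem~\ref{thm:opt}).

\section{Related Work}

Our result belongs to the PAC-Bayes analysis of meta-learning begun in \cite{pentina,amit}. Guan and Lu \cite{guan} obtained fast rates, and Zakerinia et al.\ \cite{zak24,zak25} extended the theory to general learning algorithms and unequal sample sizes. All of these works bound the mean risk. Under a train-validation split, the mean can be bounded by treating each task as one example, a device used in \cite{maurer05,farid}. This gives part (a) of Theorem~\ref{thm:main}, for which we claim no novelty. The new content is the passage from the mean to the law.

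Our result is also related to guarantees beyond the mean. Mhammedi et al.\ \cite{mhammedi} prove a PAC-Bayes bound for the conditional value at risk in single-task learning, where the losses are observed. Najafi et al.\ \cite{najafi} and Schnitzer et al.\ \cite{schnitzer} certify the performance distribution of one fixed model on unseen clients or tasks. They use a confidence interval within each task, which in \cite{najafi} costs a term of order $\sqrt{\ln T/m}$. Our bound is uniform over learnt posteriors, and its within-task term decreases as tasks are added.

The closest technical work concerns binomial mixtures. Tian et al.\ \cite{tian} and Vinayak et al.\ \cite{vinayak} estimate the law of the biases of $T$ coins, each tossed $m$ times. They obtain the optimal Wasserstein rates $1/m$ for $m=O(\ln T)$ and $1/\sqrt{m\ln T}$ for larger $m$. Musco et al.\ \cite{musco} extend the second rate to $m\le T^{1/4-\epsilon}$; see \cite{lee,ye} for recent related problems. We borrow from \cite{vinayak} the idea of expanding a polynomial approximant in the Bernstein basis, and Lemma~\ref{lem:coef} sharpens their coefficient estimate. These papers treat one population fixed in advance. Here every posterior defines its own population, and Theorem~\ref{thm:opt} shows that this changes the answer. Our uniform bound combines the complexity estimate for KL balls of Kakade et al.\ \cite{kakade} with a Gaussian comparison in the spirit of \cite{maurer16,boed}.

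\section{Background}

\subsection{Task instance}

A task $\cT=(\mathcal D^{(v)},f,S^{(t)})$ consists of a distribution of validation inputs, a labelling function and a training subset. As in \cite{nguyen}, the training inputs need not follow $\mathcal D^{(v)}$. The tasks $\cT_1,\dots,\cT_T$ are i.i.d.\ from an unknown environment. Given $\cT_i$, the labelled validation points $z_{i1},\dots,z_{im}$ are i.i.d.\ from $(\mathcal D_i^{(v)},f_i)$. We assume $T\ge8$ and $m\ge2$. If the validation subsets have different sizes, one may keep the first $m$ points of each.

\subsection{Meta-learning}

The meta-parameter $\theta$ lies in a standard Borel space and has a fixed prior $p$. A base learner maps $(\theta,S^{(t)})$ to a distribution of the task-specific parameter $\mathbf w$, which may be implicit. This is the lower level of the objective in \cite{nguyen}. For a loss $\ell\in[0,1]$ and a meta-posterior $q$, put
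\[
\ell_q(\cT,z)=\E_{\theta\sim q}\E_{\mathbf w\mid\theta,S^{(t)}}\,\ell(z;\mathbf w),\qquad
L_q(\cT)=\E_z\,\ell_q(\cT,z).
\]
We call $L_q(\cT)$ the \emph{task risk} and denote its law by $\mu_q$. For a \emph{criterion} $g:[0,1]\to\mathbb R$, define
\[
G_q(g)=\E_{\cT}\,g\big(L_q(\cT)\big).
\]
The identity criterion gives the mean risk $R_q$, whose empirical version is $\widehat R_q=\frac1{Tm}\sum_{i,j}\ell_q(\cT_i,z_{ij})$. In this notation, \cite[Theorem 2]{nguyen} states that with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:source}
R_q\le\widehat R_q+\frac1T\sum_{i=1}^T\sqrt{\frac{K_i+\frac{T^2}{(T-1)\varepsilon}\ln m}{2(m-1)}}
+\sqrt{\frac{\KL[q\|p]+\frac{T\ln T}{\varepsilon}}{2(T-1)}},
\end{equation}
where $K_i$ is the expected divergence of the $i$th task-specific posterior from its prior. The last term is at least $1$ whenever $\varepsilon\le1/2$.

\subsection{PAC-Bayes upper-bound in single-task learning}

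Let $\kl(a\|b)$ be the divergence between Bernoulli laws with means $a$ and $b$.

\begin{theorem}[\cite{maurer04}]\label{thm:maurer}
For $T\ge8$ i.i.d.\ examples and a loss in $[0,1]$, with probability at least $1-\varepsilon$, the empirical risk $\widehat R$ and true risk $R$ of every posterior $q$ satisfy
$T\,\kl(\widehat R\|R)\le\KL[q\|p]+\ln(2\sqrt T/\varepsilon)$.
\end{theorem}

\section{Methodology}

\subsection{Corrected validation losses}

For $v\in[0,1]^m$, let $\beta_v$ be the law of the average of $m$ independent Bernoulli variables with means $v_1,\dots,v_m$. With $v_{q,i}=(\ell_q(\cT_i,z_{ij}))_{j\le m}$, define
\[
\widehat\beta_q=\frac1T\sum_{i=1}^T\beta_{v_{q,i}},\qquad \widehat G_q(h)=\int h\,d\widehat\beta_q .
\]
Both are functions of the validation losses, and $\widehat G_q(\mathrm{id})=\widehat R_q$.

The statistic $\widehat G_q(g)$ is biased for $G_q(g)$. For instance, if every loss is a fair coin and $g(x)=|x-\frac12|$, then $G_q(g)=0$, while $\E\widehat G_q(g)$ is of order $m^{-1/2}$ for every $T$. We therefore correct $g$ before averaging it.

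Fix an integer $1\le d\le m$ and $\eta\in(0,1]$. Extend $g$ by constants outside $[0,1]$, and let $\sum_{l\ge0}a_l\cos l\phi$ be the Fourier series of $g\big(\frac{1+(1+\eta)\cos\phi}2\big)$. With $\mathsf T_l$ the Chebyshev polynomials, put
\begin{equation}\label{eq:P}
P(x)=a_0+\sum_{l=1}^d\frac{l\pi}{2(d+1)}\cot\Big(\frac{l\pi}{2(d+1)}\Big)\,a_l\,\mathsf T_l\Big(\frac{2x-1}{1+\eta}\Big).
\end{equation}
The \emph{corrected criterion} $g_{d,\eta}$ is defined on the grid $\{k/m\}$ by the expansion
\[
P(x)=\sum_{k=0}^m g_{d,\eta}(k/m)\,b_{k,m}(x),\qquad b_{k,m}(x)=\tbinom mk x^k(1-x)^{m-k}.
\]

\subsection{PAC-Bayes meta-learning}

Let $\Psi(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)$ on $[0,1]$. With $\kappa=\max\{1,\lceil\KL[q\|p]\rceil\}$, define
\[
\Delta_q=\frac{\sqrt{2\pi\kappa}+18+\sqrt{\frac12\ln\frac{2\kappa(\kappa+1)}\varepsilon}}{\sqrt T},\qquad
\Lambda_d=8\Big(1+\frac d{\sqrt m}\Big)e^{m\Psi(d/m)/2}.
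\]

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$. With probability at least $1-\varepsilon$, the following hold simultaneously for all $q$ with $\KL[q\|p]<\infty$, all $1$-Lipschitz $g$, all integers $1\le d\le m$ and all $\eta\in(0,1]$:
\begin{align*}
\mathrm{(a)}\quad&\kl(\widehat R_q\|R_q)\le\frac{\KL[q\|p]+\ln(4\sqrt T/\varepsilon)}T,\\
\mathrm{(b)}\quad&\big|G_q(g)-\widehat G_q(g)\big|\le\frac1{2\sqrt m}+\Delta_q,\\
\mathrm{(c)}\quad&\big|G_q(g)-\widehat G_q(g_{d,\eta})\big|\le\frac{(1+\eta)\pi}{4(d+1)}+\frac{\Lambda_d}{\sqrt\eta}\,\Delta_q .
\end{align*}
\end{theorem}

\begin{proof}[Proof sketch]
There are three steps, given in full in Appendix~\ref{app:upper}. (i) For unseen tasks, we show that $\widehat\beta_q$ is within Wasserstein distance $\Delta_q$ of its mean, uniformly in $q$. (ii) For unseen samples, we show that $g_{d,\eta}$ has small bias and is still Lipschitz. (iii) We test the first estimate against the function from the second.
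\end{proof}

\begin{remark}
By Pinsker's inequality, (a) implies \eqref{eq:source}, even with the middle term of \eqref{eq:source} deleted. No part of Theorem~\ref{thm:main} involves $K_i$. This matters for implicit posteriors. A generator with a low-dimensional latent space is singular with respect to a Gaussian prior, and so has $K_i=\infty$.
\end{remark}

The best degree in (c) is governed by the \emph{resolution}
\[
D(m,y)=\max\{x\in[0,m]:\ m\Psi(x/m)\le y\}.
\]
Since $\Psi(u)=\sum_{j\ge1}u^{2j}/(j(2j-1))$ and $\Psi(1)=2\ln 2<2$, we have, for $t\in[0,1]$,
\begin{equation}\label{eq:D}
\min\{m,\sqrt{my/2}\}\le D(m,y)\le\min\{m,\sqrt{my}\},\qquad D(m,ty)\ge\sqrt t\,D(m,y).
\end{equation}

\begin{corollary}\label{cor:rate}
Let $\Delta\ge\Delta_q$ and $y=\ln\frac1{m\Delta^2}$. If $y\ge20$, take $d=\lfloor D(m,y-5\ln y)\rfloor$ and $\eta=1/y$, and put
\[
\widetilde G_q(g)=\widehat G_q(g_{d,\eta}),\qquad \rho=\frac\pi{4D(m,y)}\Big(1+\frac{30\ln y}y\Big).
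\]
Otherwise put $\widetilde G_q(g)=\widehat G_q(g)$ and $\rho=\Delta+\frac1{2\sqrt m}$. On the event of Theorem~\ref{thm:main}, $|G_q(g)-\widetilde G_q(g)|\le\rho$ for all $1$-Lipschitz $g$. Moreover, for an absolute constant $C$,
\[
\rho\le C\Big(\Delta+\frac1m+\frac1{\sqrt{m\ln(e+1/(m\Delta^2))}}\Big).
\]
\end{corollary}

\subsection{Other environments and other base learners}

Because the bound is uniform in $g$, the test environment may differ from the training one.

\begin{corollary}\label{cor:shift}
Let $c\ge1$ and $g_t(x)=(x-t)_+$. On the event of Theorem~\ref{thm:main}, the mean risk of $q$ in any environment with density at most $c$ relative to the training environment is at most
\[
\inf_{t\in[0,1]}\{t+c\,\widetilde G_q(g_t)\}+c\rho .
\]
This exceeds the largest such mean risk by at most $2c\rho$.
\end{corollary}

\begin{proof}
The largest such risk is the conditional value at risk of $L_q$ with tail mass $1/c$, which equals $\min_{t\in[0,1]}\{t+cG_q(g_t)\}$ \cite{ru}. Apply Corollary~\ref{cor:rate} to each $g_t$.
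\end{proof}

One may also read \eqref{eq:source} as allowing the base learner to use the validation subset. The law of the risk can still be bounded, at the price of a task-level term. Below, $W_1$ is the Wasserstein distance, that is, the largest difference between the integrals of a $1$-Lipschitz function.

\begin{proposition}\label{prop:dep}
Suppose the base learner uses both subsets, so that $\mu_q$ is the law of the risk over the task and its validation subset. Let $\widehat L_{q,i}$ be the average validation loss on task $i$ and $\bar K=\frac1T\sum_iK_i$, where the task-level priors do not depend on the validation data. With probability at least $1-\varepsilon$, for all $q$,
\[
W_1\Big(\mu_q,\frac1T\sum_i\delta_{\widehat L_{q,i}}\Big)\le\Delta_q+\sqrt{\frac1m\Big(\bar K+\frac{\ln2}2+\frac{\KL[q\|p]+\ln(2/\varepsilon)}T\Big)} .
\]
\end{proposition}

\section{Optimality}

We return to the train-validation split and compare Theorem~\ref{thm:main} with every possible bound. A \emph{problem} specifies the spaces, the prior, the base learner and the loss. Fix $\varepsilon\in(0,1/4]$ and $1\le K\le T$.

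\begin{definition}
A \emph{certificate} is a function $U(q,g)$ of the data, defined for $\KL[q\|p]\le K$ and $1$-Lipschitz $g$. It is \emph{valid} if, in every environment, with probability at least $1-\varepsilon$ we have $U(q,g)\ge G_q(g)$ for all such $q$ and $g$. Its \emph{slack} is $\sup_{q,g}\,[U(q,g)-G_q(g)]$. Let $s^*(m,T,K)$ be the infimum of all $s$ such that every problem has a valid certificate whose slack is at most $s$ with probability at least $1-\varepsilon$ in every environment.
\end{definition}

\begin{theorem}\label{thm:opt}
Up to factors depending only on $\varepsilon$,
\[
s^*(m,T,K)\asymp\sqrt{\frac KT}+\frac1m+\frac1{\sqrt{m\ln\big(e+T/(Km)\big)}}.
\]
Moreover, if $m\to\infty$ and $y=\ln\frac T{Km}\to\infty$, then
\[
s^*(m,T,K)=(1+o(1))\,\frac\pi{2D(m,y)}.
\]
Both rates are attained by the certificate $\widetilde G_q(g)+\rho$ of Corollary~\ref{cor:rate}.
\end{theorem}

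\begin{proof}[Proof sketch]
For the lower bound, we divide the tasks into groups. Within each group the risks lie on one of two interlacing grids with spacing about $1/D$, and the data do not reveal which. Shifting the risks of one group by $1/D$ costs only about $1/D^2$ nats. A posterior with divergence $K$ can therefore align about $KD^2$ groups, each with only $T/(KD^2)$ tasks. A valid certificate must allow for this alignment even when it has not occurred. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

In particular, $s^*\sim\pi/(2\sqrt{my})$ when $1\ll y\ll m$, and $s^*\sim\pi/(2m)$ when $y\ge2m\ln2$ and $m\to\infty$.

\subsection{Discussion}

PAC-Bayes bounds usually behave like fixed-model bounds with $T/K$ in place of $T$. Making this substitution in the rates of \cite{vinayak,musco} would suggest a within-task term of $1/\sqrt{m\ln(T/K)}$. Theorem~\ref{thm:opt} shows that this is false. For example, when $T/K=m\ln m$, the suggested rate is $1/\sqrt{m\ln m}$, but the true rate is $1/\sqrt{m\ln\ln m}$. The $m^{-1/2}$ barrier can be passed in order exactly when $m\to\infty$ and $T/(Km)\to\infty$.

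The results have limitations. The explicit constants are not optimised, and (c) improves numerically on (b) only when $T/(Km)$ is very large. We report no experiments. Optimality refers to the worst Lipschitz criterion, and particular criteria such as the mean are easier. Finally, the lower bound uses uninformative training subsets. If training and validation inputs must have the same law, its proof applies with $m$ replaced by the combined size of the two subsets.

\section{Conclusion}

We have extended the PAC-Bayes guarantee for train-validation meta-learning from the mean of the task risk to its law. The bound applies to implicit task-specific posteriors and to reweighted environments. Its slack has the optimal order for all $m$, $T$ and $1\le K\le T$, and the optimal constant when $m$ and $T/(Km)$ are large.

\appendix

\section{Proof of the PAC-Bayes meta-learning bound}\label{app:upper}

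For a law $\mu$ on $[0,1]$, let $B\mu$ be the law of $N/m$, where $x\sim\mu$ and $N\sim\mathrm{Bin}(m,x)$. The labels (F1)--(F5) refer to the standard facts in Appendix~\ref{app:aux}.

\subsection{Upper-bound for unseen tasks}

\begin{lemma}\label{lem:tasks}
Let $X,X_1,\dots,X_T$ be i.i.d., let $m\ge1$, and let $v_\theta(X)\in[0,1]^m$ be jointly measurable. Put $v_q=\E_{\theta\sim q}v_\theta$. Let $v\mapsto\beta_v$ be any map into laws on $[0,1]$ with $W_1(\beta_v,\beta_{v'})\le\|v-v'\|_1/m$. With probability at least $1-\varepsilon/2$, for all $q$,
\[
W_1\Big(\E\beta_{v_q(X)},\ \frac1T\sum_i\beta_{v_q(X_i)}\Big)\le\Delta_q .
\]
\end{lemma}

\begin{proof}
For an integer $\kappa\ge1$, let $Z_\kappa$ be the supremum of the left-hand side over $\KL[q\|p]\le\kappa$. This ball is separable in total variation and the distance is continuous in $q$, so $Z_\kappa$ is measurable. Changing one $X_i$ changes $Z_\kappa$ by at most $1/T$. By McDiarmid's inequality and a union bound with failure probabilities $\varepsilon/(2\kappa(\kappa+1))$, it suffices to prove
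\begin{equation}\label{eq:EZ}
\E Z_\kappa\le(\sqrt{2\pi\kappa}+18)/\sqrt T.
\end{equation}

Let $\mathcal H$ be the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $1/2$. Write $\Phi_h(v)=\int h\,d\beta_v$ and $v_{q,i}=v_q(X_i)$. All variables $\gamma$ below are independent standard Gaussians. Symmetrisation, followed by replacing signs with Gaussians, gives
\[
\E Z_\kappa\le\frac{\sqrt{2\pi}}T\,\E\sup_{h,q}\sum_i\gamma_i\Phi_h(v_{q,i}).
\]
Condition on the $X_i$. Since $|\Phi_h(v)-\Phi_{h'}(v')|\le\|h-h'\|_\infty+\|v-v'\|_2/\sqrt m$, the increments of this Gaussian process have variance at most
\begin{equation}\label{eq:incr}
2T\|h-h'\|_\infty^2+\frac2m\sum_i\|v_{q,i}-v_{q',i}\|_2^2 .
\end{equation}
We dominate the two terms by separate processes.

\emph{The criterion.} For $j\ge2$, consider the functions that vanish at $1/2$ and have slope $\pm1$ on each dyadic interval of length $2^{-j}$. There are $2^{2^j}$ of them, and they form a $2^{-j}$-net of $\mathcal H$ in the uniform norm. To see this, move outwards from $1/2$, and on each interval go up if the value of $h$ at the next grid point is at least the current value, and down otherwise. The error stays at most $2^{-j}$ at the grid points and is monotone between them.

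Let $\pi_jh$ be the net point assigned to $h$, and set
\[
Y_h=\sqrt6\sum_{j\ge2}2^{-j}\gamma_{j,\pi_jh}.
\]
Distinct $h,h'\in\mathcal H$ satisfy $2^{1-j}<\|h-h'\|_\infty\le2^{2-j}$ for some $j\ge2$. Then $\pi_kh\ne\pi_kh'$ for all $k\ge j$, so
\[
\E(Y_h-Y_{h'})^2\ge12\sum_{k\ge j}4^{-k}=16\cdot4^{-j}\ge\|h-h'\|_\infty^2.
\]
The Gaussian maximal inequality gives $\E\sup_hY_h\le\sqrt{12\ln2}\sum_{j\ge2}2^{-j/2}\le5$.

\emph{The posterior.} Let $Y'_\theta=\sum_{i,j}\gamma'_{ij}(v_\theta(X_i)_j-\frac12)$ and $Y'_q=\E_{\theta\sim q}Y'_\theta$. Each $Y'_\theta$ has variance at most $Tm/4$. By (F1) and Jensen's inequality, for every $\lambda>0$,
\[
\E\sup_qY'_q\le\frac{\kappa+\ln\E_{\theta\sim p}\E e^{\lambda Y'_\theta}}\lambda\le\frac\kappa\lambda+\frac{\lambda Tm}8.
\]
The best $\lambda$ gives $\sqrt{\kappa Tm/2}$.

The increments of $\sqrt{2T}\,Y_h+\sqrt{2/m}\,Y'_q$ have variance at least \eqref{eq:incr}. Hence (F2) gives
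\[
\E Z_\kappa\le\frac{\sqrt{2\pi}}T\big(5\sqrt{2T}+\sqrt{\kappa T}\big).
\]
This implies \eqref{eq:EZ}, because $10\sqrt\pi<18$.
\end{proof}

\subsection{Upper-bound for unseen validation samples}

\begin{lemma}\label{lem:corr}
If $g$ is $1$-Lipschitz, then $g_{d,\eta}$ is $\Lambda_d/\sqrt\eta$-Lipschitz on the grid $\{k/m\}$, and for every law $\mu$ on $[0,1]$,
\[
\Big|\int g\,d\mu-\int g_{d,\eta}\,dB\mu\Big|\le\frac{(1+\eta)\pi}{4(d+1)}.
\]
\end{lemma}

\begin{proof}
Let $x(\phi)=(1+(1+\eta)\cos\phi)/2$ and $Q(\phi)=P(x(\phi))$, with $P$ as in \eqref{eq:P}. The function $g(x(\phi))$ is $A$-Lipschitz with $A=(1+\eta)/2$, so (F3) gives
\[
\|Q-g\circ x\|_\infty\le\frac{\pi A}{2(d+1)}.
\]
The range of $x(\phi)$ contains $[0,1]$, and $\int g_{d,\eta}\,dB\mu=\int P\,d\mu$. This proves the bias bound.

Next, the average of $Q'$ over an interval of length $\pi/d$ has modulus at most
\[
\frac d\pi\Big(\frac{\pi A}d+\frac{\pi A}{d+1}\Big)\le2A.
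\]
By Taylor's theorem and (F4), this average differs from the value of $Q'$ at the midpoint by at most $\frac{\pi^2}{24d^2}\|Q'''\|_\infty\le\frac{\pi^2}{24}\|Q'\|_\infty$. Thus $\|Q'\|_\infty\le2A/(1-\pi^2/24)\le3.4A$.

When $x(\phi)\in[0,1]$, we have $\sin^2\phi\ge1-(1+\eta)^{-2}\ge3\eta/4$. Since $|x'(\phi)|=A|\sin\phi|$, it follows that $|P'|\le4/\sqrt\eta$ on $[0,1]$. Finally,
\[
P'=\sum_{k=0}^{m-1}m\Big[g_{d,\eta}\Big(\frac{k+1}m\Big)-g_{d,\eta}\Big(\frac km\Big)\Big]b_{k,m-1}.
\]
Apply Lemma~\ref{lem:coef} to $P'$, with degrees $d-1$ and $m-1$. Since $\frac{d-1}{m-1}\le\frac dm$, each coefficient has modulus at most $\Lambda_d/\sqrt\eta$.
\end{proof}

\subsection{Upper-bound for meta-learning}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X_i$ consist of $\cT_i$ and its validation subset. For (a), apply Theorem~\ref{thm:maurer} with failure probability $\varepsilon/2$, taking the $X_i$ as examples and the average validation loss as the loss.

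Coupling Bernoulli variables coordinate by coordinate gives $W_1(\beta_v,\beta_{v'})\le\|v-v'\|_1/m$. Fix $q$. Given $\cT_i$, and after integrating out the validation points, the Bernoulli variables defining $\beta_{v_{q,i}}$ are i.i.d.\ with mean $L_q(\cT_i)$. Hence $\E\beta_{v_{q,i}}=B\mu_q$. By Lemma~\ref{lem:tasks}, with probability at least $1-\varepsilon/2$,
\[
W_1(B\mu_q,\widehat\beta_q)\le\Delta_q\quad\text{for all }q.
\]
Part (b) follows because $W_1(\mu,B\mu)\le\E|N/m-x|\le1/(2\sqrt m)$. Part (c) follows by testing against the piecewise linear extension of $g_{d,\eta}$ and using Lemma~\ref{lem:corr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
If $y<20$, use (b) and $m^{-1/2}\le e^{10}\Delta$. Otherwise put $y'=y-5\ln y$, so that $y'\ge y/4$. By \eqref{eq:D}, $d\ge1$ and
\[
\frac1{d+1}\le\frac{y/y'}{D(m,y)}\le\frac{1+20\ln y/y}{D(m,y)} .
\]
Also $d^2/m\le m\Psi(d/m)\le y'$ and $\Delta=e^{-y/2}/\sqrt m$. Therefore
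\[
\frac{\Lambda_d}{\sqrt\eta}\Delta\le\frac{8(1+\sqrt y)\sqrt y}{y^{5/2}\sqrt m}\le\frac{16}{y\,D(m,y)}.
\]
The right-hand side of (c) is thus at most
\[
\frac\pi{4D(m,y)}\Big[\Big(1+\frac1y\Big)\Big(1+\frac{20\ln y}y\Big)+\frac{64}{\pi y}\Big]\le\rho.
\]
The last claim follows from \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Let $L_{q,i}$ be the true risk on task $i$. Apply Lemma~\ref{lem:tasks} in dimension one, with $\beta_v=\delta_v$ and with $v_\theta(X_i)$ the true risk under $\theta$. This gives $W_1(\mu_q,\frac1T\sum_i\delta_{L_{q,i}})\le\Delta_q$. It remains to bound $\frac1T\sum_i|L_{q,i}-\widehat L_{q,i}|$, for which we use the standard multi-task change of measure \cite{pentina}.

Let $e_i(\mathbf w)$ be the true risk minus the validation loss of $\mathbf w$ on task $i$. For fixed $\mathbf w$ and $\cT_i$, Hoeffding's lemma makes $e_i(\mathbf w)$ sub-Gaussian with variance proxy $1/(4m)$, so $\E e^{me_i(\mathbf w)^2}\le\sqrt2$. Apply Markov's inequality under the joint prior of $(\theta,\mathbf w_1,\dots,\mathbf w_T)$, and then (F1). With probability at least $1-\varepsilon/2$, every joint posterior satisfies
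\[
m\sum_i\E\,e_i(\mathbf w_i)^2\le\KL[q\|p]+T\bar K+\frac T2\ln2+\ln\frac2\varepsilon .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Proof of optimality}\label{app:lower}

\subsection{Reduction to two laws}

Fix an integer $J\ge1$ and two laws $\mu_+,\mu_-$ on $[0,1]$. For $\omega\in\{\pm1\}^J$, environment $\omega$ draws a group $j$ uniformly from $\{1,\dots,J\}$ and then a hidden $x\sim\mu_{\omega_j}$. The validation inputs are pairs $(j,b)$ with $b\sim\mathrm{Bernoulli}(x)$. All labels are $0$, and the training subset is constant. The prior is uniform on $\{0,1\}^J$ and the base learner returns $\mathbf w=\theta$. Under the absolute loss, any function of $(\theta,j,b)$ with values in $[0,1]$ can be realised as the loss.

The next lemma is a coupling form of Assouad's argument \cite{tsybakov}.

\begin{lemma}\label{lem:couple}
Suppose that posteriors $q_u$, $u\in\{\pm1\}^J$, have $\KL[q_u\|p]\le K$. Suppose that a $1$-Lipschitz $g$ and a function $\Gamma$ satisfy $G_{q_u}(g)=\frac1J\sum_j\Gamma(\omega_j,u_j)$ in every environment $\omega$, and that
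\[
\Gamma(+,+)-\Gamma(-,+)\ge s,\qquad\Gamma(-,-)-\Gamma(+,-)\ge s,\qquad s\ge0.
\]
Then $s^*\ge(1-4t)s$, where $t=\sqrt{T\,\KL[B\mu_+\|B\mu_-]/(2J)}$.
\end{lemma}

\begin{proof}
Condition on the groups of the $T$ tasks, and let $n_j$ be the size of group $j$. The number of ones in a validation subset is sufficient for $x$. By Pinsker's inequality, the two possible laws of the data in group $j$ therefore have total variation distance $t_j\le\sqrt{n_j\KL[B\mu_+\|B\mu_-]/2}$. Write these laws as $(1-t_j)M_j+t_jM_{j,\pm}$.

Independently for each $j$, draw $\omega_j$ uniformly. With probability $1-t_j$, draw the data from $M_j$ and set $\omega'_j=-\omega_j$. Otherwise draw them from $M_{j,\omega_j}$ and set $\omega'_j=\omega_j$. Both $(\omega,\text{data})$ and $(\omega',\text{data})$ then have the law of a uniformly chosen environment together with data from it.

The fraction of groups with $\omega'_j=\omega_j$ has mean at most $t$, so it is at most $4t$ with probability at least $3/4$. A valid certificate satisfies $U(q_{\omega'},g)\ge\frac1J\sum_j\Gamma(\omega'_j,\omega'_j)$ with probability at least $1-\varepsilon$. When both events hold, its slack in environment $\omega$ is at least
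\[
\frac1J\sum_j\big[\Gamma(\omega'_j,\omega'_j)-\Gamma(\omega_j,\omega'_j)\big]\ge(1-4t)s.
\]
For some fixed $\omega$, the slack is therefore this large with probability at least $3/4-\varepsilon>\varepsilon$.
\end{proof}

\subsection{Lower bound for unseen tasks}

Take $J=\lfloor K\rfloor$, $\delta=\frac1{27}\sqrt{J/T}$ and $\mu_\pm=\mathrm{Bernoulli}(\frac12\pm\delta)$. Let the loss be $\mathbf 1[b=\theta_j]$, let $g$ be the identity, and let $q_u$ be the point mass at $\theta_j=(1+u_j)/2$. Then $\KL[q_u\|p]=J\ln2\le K$ and $\Gamma(\omega_j,u_j)=\frac12+\omega_ju_j\delta$, so $s=2\delta$. Also
\[
\KL[B\mu_+\|B\mu_-]\le\frac{4\delta^2}{1/4-\delta^2}\le22\delta^2,
\]
so $t\le1/8$. Lemma~\ref{lem:couple} gives
\begin{equation}\label{eq:low1}
s^*\ge\frac1{27}\sqrt{\frac K{2T}}.
\end{equation}

\subsection{Lower bound for unseen validation samples}

Fix an integer $r\ge10$, and put
\[
y=\ln\frac T{Km},\qquad z=\max\{y,1\}+\ln(200r^6),\qquad n=\lceil D(m,z)\rceil+13r,\qquad\zeta=\frac\pi{2n}.
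\]
We will prove that
\begin{equation}\label{eq:low2}
s^*\ge(1-9/r)\,\zeta.
\end{equation}
Note that $8\zeta\le1/r$, and that $n^2\ge m$ by \eqref{eq:D}.

\paragraph{The two laws.}
Let $\phi_k=k\pi/n$ and $x_k=\cos^2(\phi_k/2)$ for $0\le k<2n$. The points $x_0>\dots>x_n$ are distinct, and $x_{2n-k}=x_k$. Let $F(\phi)$ be $\sin^{2r}\phi$ divided by its mean over a period, and define
\[
\nu_+=\frac1n\sum_{k\text{ even}}F(\phi_k)\delta_{x_k},\qquad\nu_-=\frac1n\sum_{k\text{ odd}}F(\phi_k)\delta_{x_k}.
\]
Averaging over $n$ equally spaced angles is exact for trigonometric polynomials of degree below $n$, and $n>2r+2$. Hence $\nu_\pm$ are probability measures, and $\cos^2\phi_k$ has mean $1/(2r+2)$ under each. Neither charges $x_0$ or $x_n$. With $\alpha$ the arcsine law on $[0,1]$, set
\[
\mu_\pm=(1-1/r)\nu_\pm+\alpha/r.
\]

\paragraph{The laws are hard to distinguish.}
In the notation of Lemma~\ref{lem:parseval}, the moments of $\nu_+-\nu_-$ are
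\[
\widehat\nu_l=\frac1n\sum_{k=0}^{2n-1}(-1)^kF(\phi_k)\cos l\phi_k .
\]
They have modulus at most $2$. Since $F$ has degree $2r$, they vanish unless $l$ is within $2r$ of an odd multiple of $n$.

Put $\sigma=\sigma_{n-2r}$. We claim that $\sigma\le e^{-z}$. If $n-2r>m$, then $\sigma=0$. Otherwise $D(m,z)\le n-2r-1<m$, so $m\Psi(D(m,z)/m)=z$ and the claim follows from Lemma~\ref{lem:parseval}. The same lemma gives $\sigma_{jn-2r}\le\sigma^j$ for $j\ge1$. Using $\KL\le\chi^2$ and $B\mu_-\ge B\alpha/r$, we obtain
\begin{equation}\label{eq:chi}
\KL[B\mu_+\|B\mu_-]\le2r\sum_{l\ge1}\sigma_l\widehat\nu_l^{\,2}\le8r(4r+1)\frac\sigma{1-\sigma^2}\le80r^2e^{-z}.
\end{equation}

\paragraph{The posteriors.}
Let $a=1/r$ and take the loss $(1-a)b+a\theta_j$. Let $J=\lfloor K/(r\zeta)^2\rfloor$. Since $r\zeta<1\le K$, we have $2J\ge K/(r\zeta)^2$. Put $\delta=(1-a)\zeta/(2a)\le r\zeta/2$, and under $q_u$ let the $\theta_j$ be independent Bernoulli variables with means $\frac12+u_j\delta$. Then $\KL[q_u\|p]\le4J\delta^2\le K$, and a task $(j,x)$ has risk
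\[
L_{q_u}=\frac a2+(1-a)\Big(x+\frac{u_j\zeta}2\Big).
\]
By \eqref{eq:chi} and $T/K=me^y$,
\[
t^2\le me^y\cdot80r^2e^{-z}\cdot r^2\zeta^2\le20\pi^2r^4e^{y-z}\le r^{-2}.
\]

\paragraph{The criterion.}
Let $O=\{x_k:k\text{ odd}\}$, and take the $1$-Lipschitz function
\[
g(L)=(1-a)\,\dist\Big(\frac{L-a/2}{1-a}-\frac\zeta2,\ O\Big).
\]
Then
\[
\Gamma(\pm,+)=(1-a)\int\dist(x,O)\,d\mu_\pm,\qquad\Gamma(\pm,-)=(1-a)\int\dist(x-\zeta,O)\,d\mu_\pm .
\]
For $0\le k<n$ we have $x_k-x_{k+1}=\sin\zeta\,\sin(\phi_k+\zeta)$. Also $\sin\zeta\ge\zeta-\zeta^3/6$ and $|\sin(\phi_k\pm\zeta)|\ge\sin^2\phi_k-\zeta$. Consequently, each gap adjacent to $x_k$ has length in $[\zeta-\xi_k,\zeta]$, where
\[
\xi_k=\zeta(\cos^2\phi_k+2\zeta).
\]
Moreover, $\xi_{k+1}\le\xi_k+2\zeta^2\le2\xi_k$. For $0<k<n$, the point $x_k-\zeta$ is within $\xi_k$ of $x_{k+1}$. Therefore
\[
\begin{array}{lll}
k\text{ even}:&\dist(x_k,O)\ge\zeta-\xi_k,&\dist(x_k-\zeta,O)\le\xi_k,\\[2pt]
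k\text{ odd}:&\dist(x_k,O)=0,&\dist(x_k-\zeta,O)\ge\zeta-\xi_{k+1}-\xi_k\ge\zeta-3\xi_k.
\end{array}
\]
Under both $\nu_+$ and $\nu_-$, the mean of $4\xi_k$ is $\zeta(\frac2{r+1}+8\zeta)\le3\zeta/r$. The arcsine components cancel in both differences in Lemma~\ref{lem:couple}. Each difference is thus at least
\[
(1-1/r)^2(1-3/r)\zeta\ge(1-5/r)\zeta.
\]
Since $t\le1/r$, Lemma~\ref{lem:couple} gives \eqref{eq:low2}.

\subsection{Proof of Theorem~\ref{thm:opt}}

On the ball $\KL[q\|p]\le K$, we have $\Delta_q\le\Delta:=C_\varepsilon\sqrt{K/T}$ for a constant $C_\varepsilon$. By Corollary~\ref{cor:rate}, the certificate $\widetilde G_q(g)+\rho$ is valid and has slack at most $2\rho$ with probability at least $1-\varepsilon$. Here $\ln\frac1{m\Delta^2}=y-2\ln C_\varepsilon$, so \eqref{eq:D} gives both upper bounds.

For the lower bound on the order, combine \eqref{eq:low1} with \eqref{eq:low2} for $r=10$. In that case \eqref{eq:D} gives, for an absolute constant $C$,
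\[
n\le C\min\Big\{m,\sqrt{m\ln(e+T/(Km))}\Big\}.
\]
For the constant, fix $r$ and let $m,y\to\infty$. Then $z/y\to1$ and $D(m,y)\to\infty$, so $n/D(m,y)\to1$ by \eqref{eq:D}. Hence
\[
\liminf s^*D(m,y)\ge(1-9/r)\frac\pi2.
\]
Letting $r\to\infty$ completes the proof. \qed

\section{Auxiliary lemmas}\label{app:aux}

We use the following published facts.
\begin{itemize}
\item[(F1)] \emph{Change of measure} \cite{blm}. $\E_Q\varphi\le\KL[Q\|P]+\ln\E_Pe^\varphi$.
\item[(F2)] \emph{Sudakov--Fernique} \cite{adler}. If centred Gaussian processes satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$.
\item[(F3)] \emph{Favard's theorem} \cite[Ch.~7]{devore}. Take a $2\pi$-periodic $A$-Lipschitz function. Keep its mean, multiply its terms of frequency $1\le l\le d$ by $\frac{l\pi}{2(d+1)}\cot\frac{l\pi}{2(d+1)}$, and discard the others. The result is uniformly within $\frac{\pi A}{2(d+1)}$ of the function.
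\item[(F4)] \emph{Bernstein's inequality} \cite[Ch.~4]{devore}. A trigonometric polynomial $Q$ of degree at most $d$ satisfies $\|Q'\|_\infty\le d\|Q\|_\infty$.
\item[(F5)] \emph{Binomial mode} \cite[Ch.~10]{ms}. For $0<k<n$ and $x=k/n$, $b_{k,n}(x)\ge(8nx(1-x))^{-1/2}$.
\end{itemize}

For the Chebyshev polynomial of degree $d$, \cite[Lemma 4.4]{vinayak} bounds the Bernstein coefficients of degree $n$ by $(n+1)e^{d^2/n}$. We need a smaller prefactor and the exact exponent.

\begin{lemma}\label{lem:coef}
Let $n\ge1$, and let $P=\sum_{k=0}^nc_kb_{k,n}$ have degree at most $d\le n$, with $|P|\le1$ on $[0,1]$. Then
\[
\max_k|c_k|\le2\Big(1+\frac d{\sqrt n}\Big)e^{n\Psi(d/n)/2}.
\]
\end{lemma}

\begin{proof}
Since $c_0=P(0)$ and $c_n=P(1)$, we may assume $0<k<n$. Write $P(\cos^2\frac\phi2)=\sum_{|l|\le d}\alpha_le^{il\phi}$. Then
\[
H(a,b):=\sum_jc_j\binom nja^{2j}b^{2(n-j)}=\sum_{|l|\le d}\alpha_l(a+ib)^{n+l}(a-ib)^{n-l}.
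\]
Indeed, both sides are homogeneous polynomials of degree $2n$ that agree on the real unit circle, so they agree on $\mathbb C^2$.

The polynomials $\sum_l\alpha_lw^{d\pm l}$ have modulus at most $1$ on the unit circle, and hence on the unit disc. Apply this with $w$ equal to whichever of $(a\pm ib)/(a\mp ib)$ lies in the disc. We get
\[
|H(a,b)|\le\big(\max_\pm|a\pm ib|\big)^{n+d}\big(\min_\pm|a\pm ib|\big)^{n-d}.
\]

Put $x=k/n$, $u=d/n$ and $\varrho=2\sqrt{x(1-x)}$. Choose $a=\sqrt x\,e^{i\vartheta/2}$ and $b=\sqrt{1-x}$, with $|\vartheta|\le\pi$. Then $H=\sum_jc_jb_{j,n}(x)e^{ij\vartheta}$ and $|a\pm ib|^2=1\pm\varrho\sin(\vartheta/2)$. With $t=\varrho|\sin(\vartheta/2)|$, Pinsker's inequality gives
\[
|H|\le(1+t)^{\frac{n+d}2}(1-t)^{\frac{n-d}2}
=e^{\frac n2\Psi(u)-n\,\kl(\frac{1+u}2\|\frac{1+t}2)}
\le e^{\frac n2\Psi(u)-\frac n2(t-u)_+^2}.
\]
Now extract the $k$th Fourier coefficient of $H$ and use $t\ge\varrho|\vartheta|/\pi$:
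\[
|c_k|\,b_{k,n}(x)\le\frac{e^{n\Psi(u)/2}}\varrho\int_0^\infty e^{-n(s-u)_+^2/2}\,ds
=\frac{e^{n\Psi(u)/2}}\varrho\Big(u+\sqrt{\frac\pi{2n}}\Big).
\]
By (F5), $b_{k,n}(x)\ge1/(\varrho\sqrt{2n})$. Hence $|c_k|\le(\sqrt2\,d/\sqrt n+\sqrt\pi)\,e^{n\Psi(u)/2}$.
\end{proof}

The last lemma is the classical diagonalisation of the binomial kernel under the arcsine law; see \cite{favano} for a recent use. We include a proof for completeness.

\begin{lemma}\label{lem:parseval}
Let $\nu$ be a finite signed measure on $[0,1]$ of total mass zero, and let $\widehat\nu_l=\int\mathsf T_l(2x-1)\,d\nu$. Put $\sigma_l=\binom{2m}{m+l}/\binom{2m}m$, which is zero for $l>m$. Then
\[
\sum_{k=0}^m\frac{B\nu(k/m)^2}{B\alpha(k/m)}=2\sum_{l\ge1}\sigma_l\widehat\nu_l^{\,2}.
\]
The sequence $\sigma_l$ is nonincreasing and satisfies $\sigma_{l+l'}\le\sigma_l\sigma_{l'}$. For $1\le l\le m$, $\sigma_l\le e^{-m\Psi((l-1)/m)}$.
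\end{lemma}

\begin{proof}
The beta integral gives $B\alpha(k/m)=4^{-m}\binom{2k}k\binom{2m-2k}{m-k}$. Therefore $\binom mk^2/B\alpha(k/m)=4^m\binom{2m}{2k}/\binom{2m}m$. For $x=\cos^2\frac\phi2$ and $x'=\cos^2\frac{\phi'}2$, the binomial theorem yields
\begin{align*}
\sum_k\frac{b_{k,m}(x)b_{k,m}(x')}{B\alpha(k/m)}
&=\frac{4^m}{2\binom{2m}m}\Big[\cos^{2m}\frac{\phi-\phi'}2+\cos^{2m}\frac{\phi+\phi'}2\Big]\\
&=1+2\sum_{l\ge1}\sigma_l\cos l\phi\cos l\phi'.
\end{align*}
Integrating against $\nu\otimes\nu$ proves the identity.

Next, $\sigma_l=\prod_{j=1}^l\frac{(m-j+1)_+}{m+j}$ is a product of nonincreasing factors in $[0,1]$. This gives monotonicity and submultiplicativity. Since $\Psi'(u)=\ln\frac{1+u}{1-u}$ is increasing,
\[
-\ln\sigma_l\ge\sum_{j=1}^{l-1}\Psi'(j/m)\ge m\Psi\Big(\frac{l-1}m\Big).\qedhere
\]
\end{proof}

\end{document}
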